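\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\ID}{\mathrm{I}_d}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{Testing normality with and without the gradient:\\
sharp worst-case efficiencies in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normality test of Ebner, Henze and Strieder differs from the BHEP test in
that it compares the gradients of two characteristic functions instead of the
functions themselves. We ask how many more observations either test can need
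than the other, in the worst case over all alternatives with a bounded
standardized sixth moment. We give the answer for every dimension $d$ and every
pair of tuning parameters. With equal weight functions, the gradient increases
the required sample size $n$ at most by a factor of order $1$, $\log\log n$ or
$(\log n)^{d/2-1}$, according as $d=1$, $d=2$ or $d\ge3$. It reduces the sample
size at most by a factor of order $(\log n)^{1+d/4}$. With unequal weights, the
test with the more concentrated weight needs up to $n^{\gamma+o(1)}$
observations, where $\gamma$ is explicit and does not depend on $d$. Each of
these bounds is attained. For the recommended tuning parameter and the standard
BHEP test, $\gamma\approx4.03$. The underlying inequalities between population
distances require only second moments.
\end{abstract}

\section{Introduction}\label{secintro}
A statistician who wants to check a multivariate sample for normality can choose
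among many consistent tests, most of which come with a tuning parameter. The
choice usually rests on simulations against a short list of alternatives, and
these do not show how much can be lost elsewhere. We determine the largest
possible loss for two closely related classes of tests.

Let $X_1,\ldots,X_n$, $n\ge d+1$, be i.i.d.\ random vectors in $\R^d$ with an
absolutely continuous law $P$, and let $H_0$ be the hypothesis that $P$ is
normal. Write $\overline X_n$ for the sample mean, $S_n$ for the sample
covariance matrix with divisor $n$, and $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$
for the scaled residuals. Put
\[
\psi_n(t)=\frac1n\sum_{j=1}^n e^{\ii t^\intercal Y_{n,j}},\qquad
\psi(t)=e^{-|t|^2/2},\qquad w_a(t)=e^{-a|t|^2}.
\]
Ebner, Henze and Strieder \cite{EHS} characterize $\psi$ as the solution of the
initial value problem $\nabla\psi(t)=-t\psi(t)$, $\psi(0)=1$. They reject $H_0$
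for large values of
\[
T_{n,a}=n\int|\nabla\psi_n(t)+t\psi(t)|^2w_a(t)\dd t
       =n\int|\nabla(\psi_n-\psi)(t)|^2w_a(t)\dd t,\qquad a>0 .
\]
Without the gradient one obtains, up to a constant factor, the
Baringhaus--Henze--Epps--Pulley (BHEP) statistic \cite{BH,EP,HW},
\[
B_{n,b}=n\int|\psi_n(t)-\psi(t)|^2w_b(t)\dd t,\qquad b>0 .
\]
Its customary smoothing parameter is $(2b)^{-1/2}$. The simulations in
\cite{EHS} use $b=1/2$ and lead to the recommendation $a=5$. Our question is:
\emph{if one of the two tests detects an alternative with $n$ observations, how
many observations can the other one need?}

Let $\Nor=\Nor_d(0,\ID)$, and let $\cS$ be the set of all laws $P\ne\Nor$ with
mean $0$ and covariance matrix $\ID$. Both tests are affine invariant, so it is
enough to consider standardized alternatives. Fix $K>d(d+2)(d+4)$, and let
$\cS_K$ consist of the absolutely continuous $P\in\cS$ with
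$\int|x|^6\dd P\le K$. Fix a level $\alpha$ and a power $\beta$, where
$0<\alpha<\beta<1$. Each test rejects if its statistic exceeds the
$(1-\alpha)$-quantile of its exact null distribution. Let $n_T=n_T(P)$ be the
least integer such that the test based on $T_{n,a}$ has power at least $\beta$
against $P$ for all $n\ge n_T$. Define $n_B=n_B(P)$ in the same way for
$B_{n,b}$. Finally, put
\[
\ell_d(x)=\begin{cases}1,&d=1,\\ \log\log x,&d=2,\\ (\log x)^{d/2-1},&d\ge3,\end{cases}
\qquad\qquad
\gamma(a,b)=\frac{\arsinh\sqrt a}{\artanh\Big(\frac{b}{b+1}\sqrt{\frac{a+1}{a}}\,\Big)},
\quad a>b .
\]

\begin{theorem}\label{thmmain}
Let $d\ge1$ and $a,b>0$. All upper limits below are taken as $P\to\Nor$ weakly
within $\cS_K$, which is equivalent to $n_T\to\infty$ and to $n_B\to\infty$.
\begin{itemize}
\item[\rm a)] If $a\le b$, then
$\displaystyle 0<\limsup\frac{n_T}{n_B\,\ell_d(n_B)}<\infty$.
\item[\rm b)] If $a\ge b$, then
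$\displaystyle 0<\limsup\frac{n_B}{n_T\,(\log n_T)^{1+d/4}}<\infty$.
\item[\rm c)] If $a>b$, then
$\displaystyle\limsup\frac{\log n_T}{\log n_B}=\gamma(a,b)$.
If $a<b$, then $\displaystyle\limsup\frac{\log n_B}{\log n_T}=\gamma(b,a)$.
\end{itemize}
\end{theorem}

For each pair $(a,b)$, this gives the worst case in both directions. By a), the
efficiency $n_B/n_T$ at equal weights is bounded away from zero if and only if
$d=1$. The reason lies in the initial condition $\psi(0)=1$. The statistic
$T_{n,a}$ measures only a gradient, and for $d\ge2$ the value of a function at
one point is not continuous with respect to the first Sobolev norm. The loss is
nevertheless at most a power of a logarithm, because $P$ is a positive measure.
By c), there are alternatives that the standard BHEP test detects with $n$
observations while the test based on $T_{n,5}$ needs about $n^{4.03}$, and no
larger exponent occurs.

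Efficiency bounds that hold for all distributions go back to Hodges and Lehmann
\cite{HL}. For omnibus tests, Janssen \cite{J} showed that appreciable local
power is confined to finitely many directions, but this does not compare two
given tests. Weighted $L^2$-tests for normality are surveyed in \cite{EH20}.
The tuning parameter of the BHEP test is studied in \cite{H97,T}, and Bahadur
efficiencies along specified families of alternatives are computed in
\cite{EH21,MMO}. The null spectrum is analysed in \cite{EEHOR,GPT}, and minimax
rates for Gaussian kernels with varying bandwidth are given in \cite{LY}. We
know of no earlier comparison of $T_{n,a}$ with $B_{n,b}$, or sharp comparison
of two fixed tuning parameters, that is uniform in the alternative.

Some of our tools have precedents. Gorham and Mackey \cite[Theorem 6]{GM} found
that Stein discrepancies with light-tailed kernels overlook diffuse mass if
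$d\ge3$. Our examples for a) exploit the same effect, now under the constraint
of a fixed covariance matrix. Hermite expansions have been used for
deconvolution near a Gaussian density \cite{W}, for extrapolation from a
Gaussian window \cite{BDM}, and for inequalities between Gaussian mixtures
\cite{JG}. These works assume a local perturbation model, a growth condition
and compact support, respectively. The main difficulty in c) is that we have no
comparable restriction, only the one-sided bound $P-\Nor\ge-\Nor$.

Section \ref{secequal} compares the population distances behind the two tests
at equal weights, and Section \ref{secunequal} treats unequal weights. Section
\ref{secsize} passes from distances to sample sizes and proves Theorem
\ref{thmmain}. Section \ref{secsummary} lists open problems. Two longer proofs
are given in Appendix \ref{secproofs}.

We write $|\cdot|$ for the Euclidean norm and for the length of a multi-index,
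and $\|g\|_a^2=\int|g|^2w_a$. Thus $\|\cdot\|_0$ is the usual $L^2$-norm. The
density of $\Nor_d(0,\tau\ID)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. For a
finite signed measure or integrable function $\mu$, we put
$\mu(g)=\int g\dd\mu$ and $\widehat\mu(t)=\int e^{\ii t^\intercal x}\mu(\mathrm{d}x)$.
Positive constants $c,C$ may change from line to line. They may depend on fixed
parameters such as $d,a,b,K,\alpha,\beta$, but never on $P$. The relation
$A\asymp B$ means $cB\le A\le CB$.

\section{The two distances at equal weights}\label{secequal}
For $P\in\cS$, let
\[
f=\widehat P-\psi,\qquad \Delta_a=\|\nabla f\|_a^2,\qquad D_b=\|f\|_b^2 .
\]
Here $\Delta_a$ is the measure of non-normality introduced in \cite{EHS}. The
function $f$ and its first two derivatives are bounded uniformly over $\cS$, and
$f(0)=0$. Hence $\Delta_a$ and $D_b$ are positive and bounded on $\cS$. The
Arzel\`a--Ascoli theorem and L\'evy's continuity theorem give
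\begin{equation}\label{equiv}
\Delta_a\to0\iff P\to\Nor\text{ weakly}\iff D_b\to0 .
\end{equation}
The weighted mean of $f$ is the real number
\[
\Lambda_a=\Big(\frac a\pi\Big)^{d/2}\int fw_a
=\int e^{-|x|^2/(4a)}P(\mathrm{d}x)-\Big(\frac{2a}{2a+1}\Big)^{d/2}.
\]
The Gaussian Poincar\'e inequality \cite[Proposition 4.1.1]{BGL} states that
$2a\|g\|_a^2\le\|\nabla g\|_a^2$ for each Lipschitz function $g$ with
$\int gw_a=0$. It yields
\begin{equation}\label{poincare}
\|f-\Lambda_a\|_a^2\le\frac{\Delta_a}{2a},\qquad
D_a\le\frac{\Delta_a}{2a}+\Big(\frac\pi a\Big)^{d/2}\Lambda_a^2 .
\end{equation}

\begin{theorem}\label{thmequal}
For all $P\in\cS$ for which $D_a$ is sufficiently small,
\[
\frac{c\,D_a}{\ell_d(1/D_a)}\le\Delta_a\le C\,D_a\Big(\log\frac1{D_a}\Big)^{1+d/4}.
\]
If $d=1$, then $\Delta_a\ge2aD_a$ for all $P\in\cS$.
\end{theorem}

\begin{proof}
For $\tau\in\{a,2a\}$, let $u=P*\varphi_\tau-\varphi_{1+\tau}$. Then
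\begin{equation}\label{u}
\widehat u=fw_{\tau/2},\qquad u\ge-\varphi_{1+\tau},\qquad
\int u=\int|x|^2u=0 .
\end{equation}
Put $R^2=C_0\log(1/D_a)$. We choose $C_0$ so large that, for small $D_a$ and both
values of $\tau$,
\begin{equation}\label{R}
\int_{|x|>R}|x|^2(\varphi_{1+\tau}+w_a)\le D_a,\qquad
\sup_{|x|>R-1}\varphi_{1+\tau}(x)\le D_a .
\end{equation}

For the lower bound, take $\tau=2a$ and $v=u-\Lambda_a\varphi_{2a}$. Since
$\widehat v=(f-\Lambda_a)w_a$, Plancherel's theorem and \eqref{poincare} give
$\int(1+|x|^2)v^2\le C\Delta_a$. By the Cauchy--Schwarz inequality,
$V=\int_{|x|\le R}|v|$ satisfies
\[
V^2\le C\Delta_a\int_{|x|\le R}\frac{\mathrm{d}x}{1+|x|^2}\le C\Delta_a\,\ell_d(1/D_a).
\]
With $q(x)=1-|x|^2/R^2$, it follows from \eqref{u} and \eqref{R} that
\[
\int_{|x|\le R}u=-\int_{|x|>R}u\le D_a,\qquad
\int_{|x|\le R}qu=\int_{|x|>R}|q|\,u\ge-D_a .
\]
Insert $u=\Lambda_a\varphi_{2a}+v$ into the first inequality if $\Lambda_a\ge0$,
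and into the second one otherwise. On the ball $\{|x|\le R\}$ we have
$0\le q\le1$, and the integral of $q\varphi_{2a}$ over it exceeds $1/2$ for
large $R$. Thus $|\Lambda_a|\le2(V+D_a)$. Now \eqref{poincare} gives
$D_a\le C\Delta_a\ell_d(1/D_a)+CD_a^2$, and the last term is at most $D_a/2$ for
small $D_a$.

For the upper bound, take $\tau=a$, so that $\|u\|_0^2=(2\pi)^{-d}D_a$. From
$|u|\le u+2\varphi_{1+a}$, \eqref{u} and \eqref{R}, we obtain
\begin{equation}\label{tail2}
\int_{|x|>R}|x|^2|u|\le-\int_{|x|\le R}|x|^2u+2D_a\le CR^{2+d/2}D_a^{1/2}.
\end{equation}
Since $\varphi_a(y+z)+\varphi_a(y-z)\ge2e^{-|z|^2/(2a)}\varphi_a(y)$, the density
$p=P*\varphi_a$ satisfies $p(x)\le C\int_{|z|\le1}p(x+z)\dd z$. For $|x|>R$, the
right hand side is at most $C(\|u\|_0+D_a)$ by \eqref{R}. Hence
$|u(x)|\le CD_a^{1/2}$ for $|x|>R$, and \eqref{tail2} shows that
\[
(2\pi)^{-d}\|\nabla\widehat u\|_0^2=\int|x|^2u^2
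\le R^2\|u\|_0^2+CR^{2+d/2}D_a\le CR^{2+d/2}D_a .
\]
Moreover, $|f|\le2$ and \eqref{R} give $\int|t|^2|\widehat u|^2\le(R^2+4)D_a$. The
upper bound follows because $w_{a/2}\nabla f=\nabla\widehat u+at\widehat u$.

If $d=1$, restrict $f$ to either half-line and extend it as an odd function. The
extension is Lipschitz since $f(0)=0$, and it has weighted mean zero. Adding the
two resulting Poincar\'e inequalities gives $\Delta_a\ge2aD_a$.
\end{proof}

Adding an independent symmetric random vector to a given vector does not decrease
its length, with probability at least $1/2$. Thus
$P(|x|>R)\le2\int_{|x|>R}p$, and \eqref{tail2} gives a tail bound that we need
later:
\begin{equation}\label{tail}
P(|x|>R)\le CR^{d/2}D_a^{1/2},\qquad R^2=C_0\log(1/D_a).
\end{equation}

The empirical law of the scaled residuals belongs to $\cS$, and its distances are
$T_{n,a}/n$ and $B_{n,a}/n$. Theorem \ref{thmequal} and \eqref{poincare} therefore
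apply to the statistics themselves.

\begin{corollary}\label{cordata}
Suppose $S_n$ is invertible. If $d=1$, then $T_{n,a}\ge2aB_{n,a}$. In every
dimension,
\[
T_{n,a}+2an\Big(\frac\pi a\Big)^{d/2}
\bigg(\frac1n\sum_{j=1}^ne^{-|Y_{n,j}|^2/(4a)}-\Big(\frac{2a}{2a+1}\Big)^{d/2}\bigg)^2
\ge2aB_{n,a}.
\]
\end{corollary}

In higher dimensions, one additional sample mean thus takes over the role that
the initial condition plays for $d=1$. The next result, proved in Appendix
\ref{secproofs}, shows that Theorem \ref{thmequal} cannot be improved.

\begin{theorem}\label{thmsharp}
For each of the following assertions, there is a sequence in $\cS_K$ that
converges to $\Nor$ and along which the assertion holds for all $a,b>0$:
\begin{itemize}
\item[\rm a)] $D_b\ge c\,\Delta_a\,\ell_d(1/D_b)$,
\item[\rm b)] $\Delta_a\ge c\,D_b\,(\log(1/\Delta_a))^{1+d/4}$,
\item[\rm c)] $\Delta_a/D_a\to2a$, if $d=1$.
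\end{itemize}
\end{theorem}

For $d\ge2$, the alternatives in a) collect a little mass from a large ball and
put it near the centre. Those in b) have two distant clusters of outliers, whose
contribution to the variance is compensated by a diffuse change of the density.

\section{The effect of the tuning parameter}\label{secunequal}
Throughout this section, $a>b$. Trivially $D_a\le D_b$. In the other direction,
H\"older's inequality and $|f|\le2$ give $D_a\ge D_b^{a/b+o(1)}$. The next theorem
gives the exact exponent.

\begin{theorem}\label{thmunequal}
As $P\to\Nor$ weakly within $\cS$,
\[
\limsup\frac{\log D_a}{\log D_b}=\gamma(a,b).
\]
The upper limit is attained along a sequence of symmetric log-concave laws in
$\cS_K$.
\end{theorem}

As $a\to\infty$, we have $\gamma(a,b)\sim\log a/\log(2b+1)$, so the exponent grows
only logarithmically. Table \ref{tabgamma} lists its values for parameters used
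in \cite{EHS}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|rrrr}
\hline\hline
$a$ & 1 & 2 & 5 & 10\\ \hline
$\gamma(a,1/2)$ & 1.72 & 2.64 & 4.03 & 5.12\\
H\"older bound $a/b$ & 2 & 4 & 10 & 20\\
\hline\hline
\end{tabular}
\caption{Worst-case exponents relative to the standard BHEP test ($b=1/2$)}
\label{tabgamma}
\end{table}

To prepare the proof, define $\xi,\kappa,\eta>0$ by
\[
\sinh^2\xi=a,\qquad\kappa^2=\coth\xi,\qquad\tanh\eta=\frac{\kappa^2b}{b+1}.
\]
Since $\tanh^2\xi=a/(a+1)$, we have $\eta<\xi$ and $\gamma(a,b)=\xi/\eta$. Let
$h_k$, $k\in\mathbb{N}_0^d$, be the orthonormal Hermite functions in $L^2(\R^d)$.
Thus $h_k(x)$ is $e^{-|x|^2/2}$ times a polynomial of degree $|k|$. We use the
bound $|h_k|\le1$ and Mehler's formula, see \cite[(18.14.9), (18.18.28)]{DLMF}.
For the functions $E_k(x)=h_k(\kappa x)e^{|x|^2/2}$ and $s>0$, Mehler's formula
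reads
\begin{equation}\label{mehler}
\sum_ke^{-2s|k|}E_k(x)E_k(y)
=\theta_s\exp\Big(-\frac{|x-y|^2}{4a(s)}+\frac{\lambda(s)}2\big(|x|^2+|y|^2\big)\Big),
\end{equation}
where
\[
\theta_s=\big(\pi(1-e^{-4s})\big)^{-d/2},\qquad
a(s)=\frac{\sinh2s}{2\kappa^2},\qquad\lambda(s)=1-\kappa^2\tanh s .
\]
Note that $a(\xi)=a$, $\lambda(\xi)=0$, and $0<\lambda(s)<1$ for $0<s<\xi$. Every
finite signed measure $\mu$ satisfies
\begin{equation}\label{kernel}
\|\widehat\mu\|_\tau^2=\Big(\frac\pi\tau\Big)^{d/2}
\iint e^{-|x-y|^2/(4\tau)}\mu(\mathrm{d}x)\mu(\mathrm{d}y),\qquad\tau>0 .
\end{equation}
If $\mu_s(\mathrm{d}x)=e^{\lambda(s)|x|^2/2}\mu(\mathrm{d}x)$ is finite, then
\eqref{mehler} and \eqref{kernel} give
\begin{equation}\label{parseval}
\sum_ke^{-2s|k|}\mu(E_k)^2
=\theta_s\Big(\frac{a(s)}\pi\Big)^{d/2}\|\widehat{\mu_s}\|_{a(s)}^2 .
\end{equation}
The interchange of sum and integral is justified by the Cauchy--Schwarz inequality
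and the case $x=y$ of \eqref{mehler}. For $s=\xi$ and $\mu=P-\Nor$, formula
\eqref{parseval} diagonalizes $D_a$.

\begin{proof}[Proof of Theorem \ref{thmunequal}]
We show in Appendix \ref{secproofs} that the upper limit is at most $\xi/\eta$.
Here we construct the extremal sequence. It suffices to consider $d=1$, because
appending independent standard normal coordinates multiplies $D_a$ and $D_b$ by
constants.

Let $g_j(x)=\varphi(x)h_j(\kappa x)$. Then $\int g_jE_k=0$ for $k\ne j$, and
$\int g_jE_j$ does not depend on $j$. Hence \eqref{parseval} gives
$\|\widehat g_j\|_a^2=Ce^{-2\xi j}$. Next, put $z=e^{-2s}$. By \eqref{mehler},
\eqref{kernel} and a Gaussian integration in the variables $(x\pm y)/\sqrt2$,
\begin{align*}
\sum_{j\ge0}z^j\|\widehat g_j\|_b^2
&=C\Big[(1-z^2)\big(1+\kappa^2\tanh s\big)\Big(1+\frac1b+\kappa^2\coth s\Big)\Big]^{-1/2}\\
&=C'\big(1-ze^{-2\xi}\big)^{-1/2}\big(1-ze^{-2\eta}\big)^{-1/2}.
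\end{align*}
Both factors have positive Taylor coefficients, so
$\|\widehat g_j\|_b^2\ge cj^{-1/2}e^{-2\eta j}$ for $j\ge1$.

For large even $j$, put $p_j=\varphi+j^{-4}g_j^{(4)}=\varphi(1+r_j)$, where
$r_j(x)=j^{-4}(\partial_x-x)^4h_j(\kappa x)$. Differentiation and multiplication
by $x$ both map $h_j$ to a linear combination of $h_{j-1}$ and $h_{j+1}$ with
coefficients $O(\sqrt j)$. Thus $r_j$ is a combination of the functions
$h_{j+i}(\kappa\,\cdot)$, $|i|\le4$, with coefficients $O(j^{-2})$, and
$r_j,r_j',r_j''$ tend to zero uniformly. Moreover, $g_j^{(4)}$ is even and
orthogonal to all quadratic polynomials. It follows that $p_j$ is the density of
a symmetric log-concave law in $\cS_K$, that these laws converge to $\Nor$, and
that $D_a\le Ce^{-2\xi j}$. Since $f(t)=j^{-4}t^4\widehat g_j(t)$,
\[
D_b\ge j^{-8}\int_{|t|>1}|\widehat g_j|^2w_b
\ge j^{-8}\big(\|\widehat g_j\|_b^2-e^a\|\widehat g_j\|_a^2\big)
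\ge cj^{-9}e^{-2\eta j}.
\]
Hence $\liminf\log D_a/\log D_b\ge\xi/\eta$ along this sequence.
\end{proof}

\section{Sample sizes under alternatives}\label{secsize}
The limit theorems in \cite{EHS} concern a fixed alternative or a fixed direction
of approach to $\Nor$. We need a statement that is uniform in the alternative.

\begin{theorem}\label{thmsize}
On $\cS_K$, we have $n_T\asymp1/\Delta_a$ and $n_B\asymp1/D_b$.
\end{theorem}

\begin{proof}
We treat both tests at once, using a uniform version of the linearization in
\cite{EHS,HW}. Let $\Phi(x)$ be the function
$t\mapsto\ii xe^{\ii t^\intercal x}$ or $t\mapsto e^{\ii t^\intercal x}$, regarded
as an element of the real Hilbert space $\HH$ with norm $\|\cdot\|_a$ or
$\|\cdot\|_b$, respectively. The statistic and the population distance are
\[
W_n=n\Big\|\frac1n\sum_{j=1}^n\Phi(Y_{n,j})-\Nor(\Phi)\Big\|_\HH^2,\qquad
\delta(P)=\|P(\Phi)-\Nor(\Phi)\|_\HH^2 .
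\]
Write $n(P)$ for the required sample size. The map $\Phi$ is twice continuously
differentiable, and the norms of $\Phi(x)$, $\Phi'(x)$ and $\Phi''(x)$ are at most
$C(1+|x|)$.

All $O_\PP$-terms below are uniform in $P\in\cS_K\cup\{\Nor\}$. By Chebyshev's
inequality, $\overline X_n$ and $M_n=n^{-1}\sum_jX_jX_j^\intercal-\ID$ are
$O_\PP(n^{-1/2})$. Hence $S_n^{-1/2}=\ID-M_n/2+O_\PP(n^{-1})$ and, uniformly
in $j$,
\[
Y_{n,j}-X_j=-\overline X_n-\tfrac12M_nX_j+O_\PP(n^{-1})(1+|X_j|).
\]
Expand $\Phi(Y_{n,j})$ to first order about $X_j$. The remainder is
$O_\PP(n^{-1})(1+|X_j|)^3$. The sample means of $\Phi'(X_j)$ and
$\Phi'(X_j)\otimes X_j$ differ from their expectations by $O_\PP(n^{-1/2})$.
Therefore
\begin{equation}\label{linear}
\sqrt n\Big(\frac1n\sum_{j=1}^n\Phi(Y_{n,j})-P(\Phi)\Big)
=\frac1{\sqrt n}\sum_{j=1}^n\Psi_P(X_j)+O_\PP(n^{-1/2}),
\end{equation}
where
\[
\Psi_P(x)=\Phi(x)-P(\Phi)
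-\int\Phi'(y)\Big(x+\tfrac12(xx^\intercal-\ID)y\Big)P(\mathrm{d}y).
\]
We have $P(\Psi_P)=0$ and $\|\Psi_P(x)\|_\HH\le C(1+|x|^2)$, so both sides of
\eqref{linear} are $O_\PP(1)$. The case $P=\Nor$ shows that the critical values
are bounded. In general, $W_n^{1/2}\ge(n\delta(P))^{1/2}-O_\PP(1)$. The power is
thus at least $\beta$ whenever $n$ and $n\delta(P)$ exceed a constant. Since
$\delta$ is bounded, $n(P)\le C/\delta(P)$.

If the reverse bound were false, there would be $P_i\in\cS_K$ with
$n(P_i)\delta(P_i)\to0$. Then $P_i\to\Nor$ by \eqref{equiv}, and we can choose
$n_i\ge n(P_i)$ with $n_i\to\infty$ and $n_i\delta(P_i)\to0$. By Skorokhod's
theorem, there are $X^{(i)}\sim P_i$ and $X\sim\Nor$ with $X^{(i)}\to X$ almost
surely. The variables $|X^{(i)}|^4$ are uniformly integrable. Hence the integrals
in the definition of $\Psi_{P_i}$ converge, and
\[
\E\|\Psi_{P_i}(X^{(i)})-\Psi_\Nor(X)\|_\HH^2\to0 .
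\]
Take $n_i$ independent copies of the pair $(X^{(i)},X)$. By \eqref{linear}, the
values of $W_{n_i}$ computed from the two samples differ by a term that tends to
zero in probability. Under $H_0$, $W_n$ converges in law to a nontrivial weighted
sum of independent $\chi^2_1$ variables \cite{EHS,HW}. This limit has a continuous
distribution function, so the distribution functions of $W_{n_i}$ under $P_i$ and
under $\Nor$ both converge to it uniformly. The power against $P_i$ at sample
size $n_i$ is therefore at most $\alpha+o(1)$. This contradicts $n_i\ge n(P_i)$,
because $\alpha<\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
By Theorem \ref{thmsize}, we may replace $n_T$ and $n_B$ with $1/\Delta_a$ and
$1/D_b$. The equivalence in the statement is then \eqref{equiv}. Both distances
decrease in their tuning parameters, and Theorem \ref{thmequal} implies
$\log\Delta_a\sim\log D_a$. If $a\le b$, Theorem \ref{thmequal} gives
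\[
D_b\le C\Delta_b\,\ell_d(1/D_b)\le C\Delta_a\,\ell_d(1/D_b).
\]
If $a\ge b$, it gives
\[
\Delta_a\le CD_a(\log(1/\Delta_a))^{1+d/4}\le CD_b(\log(1/\Delta_a))^{1+d/4}.
\]
Together with Theorem \ref{thmsharp}, this proves a) and b). Finally,
$\log n_T/\log n_B\sim\log D_a/\log D_b$. Hence c) follows from Theorem
\ref{thmunequal}, with $a$ and $b$ interchanged if $a<b$.
\end{proof}

The last argument also applies within either class of tests.

\begin{corollary}
Let $a>b$. The first assertion of Theorem \ref{thmmain}\,{\rm c)} remains true if
the pair $(T_{n,a},B_{n,b})$ is replaced with $(T_{n,a},T_{n,b})$ or with
$(B_{n,a},B_{n,b})$.
\end{corollary}

\section{Summary and outlook}\label{secsummary}
In fixed dimension, passing from the characteristic function to its gradient
changes the required sample size by at most a power of a logarithm, and we have
found the exact orders of the largest gain and the largest loss. The choice of
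the tuning parameter matters much more, since a larger value can raise the sample
size to the power $\gamma(a,b)$. This happens even among symmetric log-concave
alternatives. These are asymptotic worst-case statements, and they do not
conflict with the good performance of $T_{n,5}$ against most of the alternatives
simulated in \cite{EHS}.

We have not determined the values of the upper limits in Theorem
\ref{thmmain}\,a) and b), or the size of the $o(1)$-term in the exponent
$\gamma+o(1)$. The bound on the sixth moment is needed only for Theorem
\ref{thmsize}, and we do not know whether Theorem \ref{thmmain} holds without it.
Finally, both logarithmic factors grow with $d$. It would be interesting to know
whether they become powers of $n$ when $d$ is proportional to $\log n$.

\appendix
\section{Proofs}\label{secproofs}

\subsection{Proof of Theorem \ref{thmsharp}}
In this proof $R\to\infty$ is a free parameter, and $\varepsilon=e^{-R^2}$. We use
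functions $g=g_R\ne0$ with the following properties:
\begin{itemize}
\item $g$ is orthogonal to all polynomials of degree at most two;
\item $|g|\le R^C$, and $g$ vanishes for $|x|>R^C$;
\item $g(x)\ge0$ for $|x|>R+1$.
\end{itemize}
For large $R$, the function $\varphi+\varepsilon g$ is then the density of a law in
$\cS_K$. These laws converge to $\Nor$, and $f=\varepsilon\widehat g$.

Fix a smooth radial function $\omega$ that is supported in $\{1/2<|x|<1\}$ and
satisfies $\int\omega=1$ and $\int|x|^2\omega=0$. Put
$\omega_r(x)=r^{-d}\omega(x/r)$. Then $\int q\,\omega_r=q(0)$ for each polynomial
$q$ of degree at most two.

To prove c), let $d=1$ and $g=\omega_R'-\omega_{1/R}'$. Then
$\widehat g(t)=\ii t\,(\widehat\omega(t/R)-\widehat\omega(Rt))$. By dominated
convergence, $\widehat g\to\ii t$ and $\widehat g\,'\to\ii$ in $\|\cdot\|_a$ for
every $a>0$. Thus $\Delta_a/D_a\to\int w_a/\int t^2w_a=2a$. Moreover,
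$\Delta_a\asymp\varepsilon^2\asymp D_b$, which proves a) for $d=1$.

To prove a) for $d\ge2$, let $R=2^J$, $r=R^{-d}$, and
\[
V_J=\sum_{j=1}^J2^{j(d-2)},\qquad
h=\frac1{V_J}\sum_{j=1}^J2^{j(d-2)}\omega_{2^j},\qquad g=\omega_r-h .
\]
The functions $\omega_{2^j}$ have disjoint supports, and
$\int|x|^2\omega_{2^j}^2=C2^{j(2-d)}$. By Plancherel's theorem,
$\|\nabla\widehat h\|_0^2=C/V_J$. Since $|\nabla\widehat\omega_r|\le Cr$, it follows
that $\Delta_a\le C\varepsilon^2/V_J$. The function $\widehat h(t)$ is an average
of the numbers $\widehat\omega(2^jt)$, in which the weight of each fixed $j$ tends
to zero. Hence $\widehat g(t)\to1$ boundedly for $t\ne0$, and
$D_b\asymp\varepsilon^2$. Thus $\log(1/D_b)\sim2R^2$ and
$V_J\asymp\ell_d(1/D_b)$, which proves a).

To prove b), let $L=R^{1+d/4}$. Let $\chi$ be a smooth probability density
supported in the unit ball, and let $\delta_\pm$ be the point masses at
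$(\pm L,0,\ldots,0)$. Put
\[
g=\chi*\big(\delta_++\delta_--2\omega_R-L^2\partial_1^2\omega_R\big).
\]
A second difference of a quadratic polynomial with step $L$ equals $L^2$ times
its second derivative, so $g$ has the required orthogonality. We have
\[
\widehat g(t)=\widehat\chi(t)\big(2\cos(Lt_1)-H(t)\big),\qquad
H(t)=(2-L^2t_1^2)\,\widehat\omega(Rt).
\]
By scaling, $\|H\|_0\le C(R^{-d/2}+L^2R^{-2-d/2})\le C$ and
$\|\nabla H\|_0\le CR=o(L)$. Therefore $D_b\le C\varepsilon^2$, while the
Riemann--Lebesgue lemma gives
\[
\Delta_a^{1/2}=\varepsilon\big(2L\|\widehat\chi\sin(Lt_1)\|_a+O(R)\big)
\asymp\varepsilon L .
\]
Thus $\log(1/\Delta_a)\sim2R^2$, and
$\Delta_a/D_b\ge cL^2=c(R^2)^{1+d/4}$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thmunequal}}
Let $\nu=P-\Nor$, and define the real number $m$ by $D_a=e^{-2\xi m}$, so that
$m\to\infty$. By \eqref{parseval} with $s=\xi$,
\begin{equation}\label{coef}
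|\nu(E_k)|\le Ce^{\xi(|k|-m)}.
\end{equation}
This bound is too weak for $|k|>m$. In Step 1 we use the positivity of $P$ to
control its mass. In Step 2 we deduce bounds on all coefficients of a truncated
version of $\nu$, and in Step 3 we convert these into a bound on $D_b$.

Fix $0<\varepsilon<\sigma<\sigma'<\eta$, and let
\begin{equation}\label{G}
G(x)=\min_{\varepsilon\le s\le\xi}\Big(sm+\frac{\lambda(s)}2|x|^2\Big).
\end{equation}
Since $\lambda$ is strictly convex and $m>0$, the minimizer $s(x)$ is unique.

\medskip\noindent\emph{Step 1.} We show that
\begin{equation}\label{mass}
\int e^{G}\dd P\le M:=e^{\varepsilon m+C\sqrt m}.
\end{equation}
Let $R\asymp\sqrt m$ be as in \eqref{tail}. Since $G\le\xi m$, the set $\{|x|>R\}$
contributes at most $CR^{d/2}$. On its complement we majorize $e^G$ by sums of
squares, as in the classical Christoffel function bounds for the moment problem.
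For $j\in\mathbb{N}_0$, put
\[
Q_j(x)=\sum_{2|k|\le j}E_k(x/\sqrt2)^2=e^{|x|^2/2}F_j(\kappa x),\qquad
F_j(y)=\sum_{2|k|\le j}h_k(y/\sqrt2)^2 .
\]
The function $F_j(y)$ is $e^{-|y|^2/2}$ times a polynomial of degree at most $j$,
and $\int F_j\le C(1+j)^d$. Hence $Q_j=\sum_{|k|\le j}q_kE_k$ with
$|q_k|=|\int F_jh_k|\le C(1+j)^d$. Also $\Nor(Q_j)\le C(1+j)^d$. Now \eqref{coef}
gives
\begin{equation}\label{Qup}
e^{-\xi(j-m)_+}P(Q_j)\le C(1+j)^{2d}.
\end{equation}

We bound $Q_j$ from below by exponential tilting, as in Cram\'er's theorem. Fix
$x$ with $|x|\le R$. By \eqref{mehler},
\[
Z(s):=\sum_ke^{-2s|k|}E_k(x/\sqrt2)^2=\theta_se^{\lambda(s)|x|^2/2},\qquad s>0 .
\]
Now take $s=s(x)$ and put $\rho=\kappa^2|x|^2/(2\cosh^2s)\le Cm$. Draw a multi-index
$k$ with probabilities proportional to the summands of $Z(s)$, and let $J=2|k|$.
Since $s\in[\varepsilon,\xi]$,
\[
\E J=-(\log Z)'(s)=\rho+O(1),\qquad
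\operatorname{Var}J=(\log Z)''(s)=2\rho\tanh s+O(1).
\]
By Chebyshev's inequality, $|J-\rho|\le C_1\sqrt m$ with probability at least
$1/2$, where $C_1$ does not depend on $x$. For $j=\lceil\rho+C_1\sqrt m\rceil$, it
follows that
\[
Q_j(x)=Z(s)\,\E\big[e^{sJ}\mathbf{1}\{J\le j\}\big]
\ge\tfrac12Z(s)\,e^{s(\rho-C_1\sqrt m)},
\]
and hence
\[
e^{-\xi(j-m)_+}Q_j(x)\ge\exp\big(G(x)+s(\rho-m)-\xi(\rho-m)_+-C\sqrt m\big).
\]
The function minimized in \eqref{G} has derivative $m-\rho$ at $s$. Thus $\rho>m$
forces $s=\xi$, and $\rho<m$ forces $s=\varepsilon$. In all cases,
$s(\rho-m)-\xi(\rho-m)_+\ge-\varepsilon m$. Therefore
\[
e^{G(x)}\le e^{\varepsilon m+C\sqrt m}\sum_{j\le Cm}e^{-\xi(j-m)_+}Q_j(x),
\qquad|x|\le R .
\]
Since $P$ and the $Q_j$ are nonnegative, integration and \eqref{Qup} prove
\eqref{mass}.

\medskip\noindent\emph{Step 2.} Consider the ball
$A=\{x:s(x)\le\sigma\}=\{x:\kappa^2|x|^2\le2m\cosh^2\sigma\}$, and let
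$\mu=P|_A-\Nor$. Outside $A$ we have $G\ge\sigma m$, because $\lambda\ge0$ on
$[\varepsilon,\xi]$. By \eqref{mass},
\begin{equation}\label{outside}
P(A^c)\le Me^{-\sigma m}.
\end{equation}
We claim that
\begin{equation}\label{coef2}
|\mu(E_k)|\le CMe^{\sigma(|k|-m)}\qquad\text{for all }k .
\end{equation}
The case $x=y$ of \eqref{mehler} gives
$|E_k(x)|\le\theta_s^{1/2}e^{s|k|+\lambda(s)|x|^2/2}$ for every $s>0$. The choices
$s=s(x)$ and $s=\varepsilon$ yield, respectively,
\[
|E_k(x)|\le Ce^{s(x)(|k|-m)+G(x)},\qquad|\Nor(E_k)|\le Ce^{\varepsilon|k|},
\]
where the second bound uses $\lambda(\varepsilon)<1$. If $|k|\le m$, write
$\mu(E_k)=\nu(E_k)-\int_{A^c}E_k\dd P$. Since $\xi>\sigma$ and $s(x)>\sigma$ on
$A^c$, the claim follows from \eqref{coef} and \eqref{mass}. If $|k|>m$, write
$\mu(E_k)=\int_AE_k\dd P-\Nor(E_k)$. Since $s(x)\le\sigma$ on $A$, the claim follows
from \eqref{mass} and $e^{\varepsilon|k|}\le Me^{\sigma(|k|-m)}$.

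\medskip\noindent\emph{Step 3.} Put $a_1=a(\sigma')$ and
$\lambda_1=\lambda(\sigma')\in(0,1)$. The measure
$\mu_{\sigma'}(\mathrm{d}x)=e^{\lambda_1|x|^2/2}\mu(\mathrm{d}x)$ is finite, because
$A$ is bounded and $\lambda_1<1$. Since $\sigma'>\sigma$, \eqref{parseval} and
\eqref{coef2} give
\[
\|\widehat{\mu_{\sigma'}}\|_{a_1}\le CMe^{-\sigma m}.
\]
We have $\widehat\mu=\widehat{\mu_{\sigma'}}*\varphi_{\lambda_1}$. By the
Cauchy--Schwarz inequality,
\[
\|\widehat\mu\|_b^2\le C\|\widehat{\mu_{\sigma'}}\|_{a_1}^2
\iint\exp\Big(-b|t|^2-\frac{|t-r|^2}{\lambda_1}+a_1|r|^2\Big)\dd t\dd r .
\]
The double integral is finite if and only if $1/a_1-\lambda_1>1/b$. This holds,
since
\[
\frac1{a_1}-\lambda_1=\kappa^2\coth\sigma'-1>\kappa^2\coth\eta-1=\frac1b .
\]
Together with \eqref{outside}, we obtain
\[
D_b^{1/2}\le\|\widehat\mu\|_b+CP(A^c)
\le\exp\big(-(\sigma-\varepsilon)m+C\sqrt m\big).
\]
Since $D_a^{1/2}=e^{-\xi m}$, it follows that
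$\limsup\log D_a/\log D_b\le\xi/(\sigma-\varepsilon)$. Letting
$\varepsilon\downarrow0$ and $\sigma\uparrow\eta$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BH} L. Baringhaus and N. Henze.
A consistent test for multivariate normality based on the empirical
characteristic function. \emph{Metrika}, 35:339--348, 1988.

\bibitem{BDM} D. Batenkov, L. Demanet, and H. N. Mhaskar.
Stable soft extrapolation of entire functions.
\emph{Inverse Problems}, 35:015011, 2019.

\bibitem{EEHOR} B. Ebner, D. Edelmann, N. Henze, F. Ouimet, and D. Richards.
Spectral analysis of Gaussian integral operators arising in BHEP tests.
arXiv:2609.28464, 2026.

\bibitem{EH20} B. Ebner and N. Henze.
Tests for multivariate normality -- a critical review with emphasis on weighted
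$L^2$-statistics. \emph{TEST}, 29:845--892, 2020.

\bibitem{EH21} B. Ebner and N. Henze.
Bahadur efficiencies of the Epps--Pulley test for normality.
arXiv:2106.13962, 2021.

\bibitem{EHS} B. Ebner, N. Henze, and D. Strieder.
Testing normality in any dimension by Fourier methods in a multivariate Stein
equation. arXiv:2007.02596, 2020.

\bibitem{EP} T. W. Epps and L. B. Pulley.
A test for normality based on the empirical characteristic function.
\emph{Biometrika}, 70:723--726, 1983.

\bibitem{GPT} N. Gkoumas, N. Papadatos, and S. Trevezas.
Hermite spectra and kernel factorization for Gaussian-weighted tests of
normality. arXiv:2609.14395, 2026.

\bibitem{GM} J. Gorham and L. Mackey.
Measuring sample quality with kernels.
In \emph{Proceedings of the 34th International Conference on Machine Learning},
2017. arXiv:1703.01717.

\bibitem{H97} N. Henze.
Extreme smoothing and testing for multivariate normality.
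\emph{Statistics \& Probability Letters}, 35:203--213, 1997.

\bibitem{HW} N. Henze and T. Wagner.
A new approach to the BHEP tests for multivariate normality.
\emph{Journal of Multivariate Analysis}, 62:1--23, 1997.

\bibitem{HL} J. L. Hodges and E. L. Lehmann.
The efficiency of some nonparametric competitors of the $t$-test.
\emph{Annals of Mathematical Statistics}, 27:324--335, 1956.

\bibitem{J} A. Janssen.
Global power functions of goodness of fit tests.
\emph{Annals of Statistics}, 28:239--253, 2000.

\bibitem{JG} J. Jung and C. Gao.
Sharp inequalities between total variation and Hellinger distances for Gaussian
mixtures. arXiv:2602.03202, 2026.

\bibitem{LY} T. Li and M. Yuan.
On the optimality of Gaussian kernel based nonparametric tests against smooth
alternatives. \emph{Journal of Machine Learning Research}, 25:1--62, 2024.

\bibitem{MMO} S. G. Meintanis, B. Milo\v{s}evi\'c, and M. Obradovi\'c.
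Bahadur efficiency for certain goodness-of-fit tests based on the empirical
characteristic function. arXiv:2201.08604, 2022.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter 18.
\texttt{https://dlmf.nist.gov/18}.

\bibitem{T} C. Tenreiro.
On the choice of the smoothing parameter for the BHEP goodness-of-fit test.
\emph{Computational Statistics \& Data Analysis}, 53:1038--1053, 2009.

\bibitem{W} S. Wager.
The efficiency of density deconvolution. arXiv:1507.00832, 2015.

\end{thebibliography}
\end{document}
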